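# Uniform limit theory and exact confidence bands for causal isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Westling, Gilbert and Carone showed that the causal isotonic regression estimator of a monotone dose-response curve has a Chernoff limit at each fixed exposure level. They left uniform inference open. We approximate the entire error process by a time change of one stationary process, with an explicit bound in terms of the nuisance errors. This yields a Gumbel limit for the maximal error when the doubly-robust remainder is $o_P(n^{-1/3}(\log n)^{-2/3})$, and this order cannot be relaxed. Once the pseudo-outcomes are clipped, a moment of any order above two replaces the usual lower bound on the propensity. We then construct a doubly-robust confidence band with asymptotically exact coverage over the whole exposure range. The band requires no plug-in estimate of the local derivative, and it remains exact for curves with flat stretches, kinks and jumps.

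## 1 Introduction

### 1.1 Motivation and literature review

Many questions about a dose-response curve involve all doses at once. Locating the smallest harmful dose is one example. Such questions call for a simultaneous confidence band.

For a monotone curve $\theta_0$ subject to measured confounding, Westling, Gilbert and Carone (2020), hereafter WGC, proposed isotonic regression of the doubly-robust pseudo-outcomes of Kennedy et al. (2017). Their main result (Theorem 2, or Theorem 5 with cross-fitting) is that, at a fixed exposure level $a$,
$$n^{1/3}[\theta_n(a)-\theta_0(a)]\xrightarrow{d}[4\tau_0(a)]^{1/3}\,\mathbb W, \tag{1}$$
where $\mathbb W$ has Chernoff's distribution and $\tau_0$ is a scale function. They assume propensity estimates bounded away from zero and a nuisance remainder of order $o_P(n^{-1/3})$. Their Section 7 asks for a limit law for the maximal error and for confidence bands.

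Later work on this estimator has been pointwise. Cattaneo, Jansson and Nagasawa (2024) developed a bootstrap, and Doss (2025) developed likelihood ratio intervals. Bands are available for smoothing estimators, such as that of Takatsu and Westling (2025), under stronger smoothness conditions.

The closest result is that of Durot, Kulikov and Lopuhaä (2012). Building on Hooghiemstra and Lopuhaä (1998), they obtained a Gumbel limit for Grenander-type estimators of a smooth function whose derivative is bounded away from zero. They require a Gaussian approximation of the primitive estimator with error $O_P(n^{-3/4})$, which in regression they obtain from four moments. Their theorem does not apply here, because the primitive estimator may have bias of order nearly $n^{-1/3}$.

Without confounding, Dümbgen (2003) and Yang and Barber (2019) gave multiscale bands for Gaussian or sub-Gaussian errors. These are valid for all monotone functions but are in general conservative.

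### 1.2 Parameter of interest and its causal interpretation

We observe $n$ independent copies of $O=(Y,A,W)\sim P_0$, comprising an outcome, an exposure and covariates. The distribution function $F_0$ of $A$ is continuous and strictly increasing on an interval $\mathscr A$. Let $Q_0$ be the law of $W$, and let $g_0(a,\cdot)$ be the density of $W$ given $A=a$ with respect to $Q_0$. With $\mu_0(a,w)=E_0(Y\mid A=a,W=w)$, the target is
$$\theta_0(a)=\int\mu_0(a,w)\,Q_0(dw),$$
which we assume is non-decreasing. Under consistency, no interference, no unmeasured confounding and positivity, it is the mean potential outcome at dose $a$.

We write $\psi_0=\theta_0\circ F_0^{-1}$ and, throughout, $\ell=\log n$.

### 1.3 Contribution and organization of the article

Working with cross-fitted nuisance estimators, we:

1. strengthen (1) to an approximation of the whole error process, with no lower bound on the propensity (Theorem 1);
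2. derive the Gumbel limit of the maximal error (Theorem 2);
3. show that the remainder condition of Theorem 2 is sharp, and that clipping cannot be omitted under fewer than three moments (Proposition 1);
4. construct a band with asymptotically exact coverage on all of $\mathscr A$, for every piecewise smooth monotone curve other than a step function (Theorem 3).

To our knowledge, the last result is new even for isotonic regression without confounding.

Section 2 defines the estimator, Section 3 gives the limit theory, and Section 4 presents the band. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Proposed approach

### 2.1 Review of isotonic regression

For a continuous function $X$ on an interval, let $S_X$ be the left derivative of its greatest convex minorant. With $X[t,t']=\{X(t')-X(t)\}/(t'-t)$, the max-min formula reads
$$S_X(s)=\sup_{t<s}\ \inf_{t'\ge s}X[t,t']. \tag{2}$$
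Isotonic regression is the case in which $X$ linearly interpolates the partial sums of the responses.

Let $B$ be a standard two-sided Brownian motion. Define $Z$ by requiring that $2\{s+Z(s)\}=S_X(s)$ for $X(t)=B(t)+t^2$, $t\in\mathbb R$. In particular, $s+Z(s)$ is non-decreasing. The process $Z$ is stationary and $Z(0)$ has Chernoff's distribution. By Corollary 3.4 of Groeneboom (1989), the density $p$ of this distribution satisfies
$$p(x)\sim k_1x\exp\left(-\tfrac23x^3-k_2x\right),\qquad x\to\infty, \tag{3}$$
for positive constants $k_1$ and $k_2$.

### 2.2 Definition of proposed estimator

For nuisance functions $\mu$ and $g$, put
$$\xi_{\mu,g}(y,a,w)=\frac{y-\mu(a,w)}{g(a,w)}+\int\mu(a,\cdot)\,dQ_0 .$$
Split the sample at random into a fixed number of folds $\mathscr V_v$ of nearly equal size. Fit $\mu_{n,v}$ and $g_{n,v}$ without fold $v$, and write $\xi_{n,v}=\xi_{\mu_{n,v},g_{n,v}}$.

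Let $[x]_n$ denote $x$ clipped to $[-M_n,M_n]$. For $i\in\mathscr V_v$, define
$$\hat\xi_i=\left[\frac{Y_i-\mu_{n,v}(A_i,W_i)}{g_{n,v}(A_i,W_i)}+\frac1{|\mathscr V_v|}\sum_{j\in\mathscr V_v}\mu_{n,v}(A_i,W_j)\right]_n .$$
Relabel the observations so that $A_1<\dots<A_n$. Let $(\theta_{n,1},\dots,\theta_{n,n})$ be the isotonic regression of $(\hat\xi_1,\dots,\hat\xi_n)$. We set $\theta_n(a)=\theta_{n,i}$ for $i=\max\{1,nF_n(a)\}$, where $F_n$ is the empirical distribution function of the exposures.

Without clipping, $\theta_n$ is the cross-fitted estimator of WGC.

## 3 Theoretical properties

### 3.1 Conditions

Write $P_af$ for the mean of $f(O)$ given $A=a$, with estimated functions held fixed. Let $\mu_\infty$ and $g_\infty$ be fixed functions, representing the limits of the nuisance estimators. Put
$$\xi_\infty=\xi_{\mu_\infty,g_\infty},\qquad \kappa_0(a)=P_a\{\xi_\infty-\theta_0(a)\}^2,\qquad \bar\kappa_0=\kappa_0\circ F_0^{-1}.$$
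The scale in (1) is $\tau_0(a)=\psi_0'(F_0(a))\,\kappa_0(a)$. We use three conditions.

**(C1)** There are $0=t_0<\dots<t_K=1$ and $\gamma\in(0,1]$ such that, on each piece $(t_{j-1},t_j)$, the function $\psi_0$ is differentiable and $\psi_0'$ and $\bar\kappa_0$ are $\gamma$-Hölder. Moreover, $\inf\kappa_0>0$.

**(C2)** For all $a$, $P_a\xi_\infty=\theta_0(a)$. There are $q>2$ and $K_0<\infty$ such that $\sup_aP_a|\xi_\infty|^q\le K_0$. With probability tending to one, $\sup_aP_a|\xi_{n,v}|^q\le K_0$ and $\sup|\mu_{n,v}|\le K_0$ for all $v$.

**(C3)** $M_n=O(n^{1/3}\ell^{-3})$, and $M_n\ge n^{\varrho}$ for some $\varrho>1/(3q-3)$ and all large $n$.

The nuisance estimators enter our bounds through
$$r_n=\max_v\sup_a\left|\int(\mu_{n,v}-\mu_0)\Big(1-\frac{g_0}{g_{n,v}}\Big)(a,w)\,Q_0(dw)\right|,\qquad \epsilon_n^2=\max_v\sup_aP_a(\xi_{n,v}-\xi_\infty)^2 .$$
The integral equals $P_a\xi_{n,v}-\theta_0(a)$ and is the usual product remainder. The first requirement of (C2) holds if, at each $(a,w)$, either $\mu_\infty=\mu_0$ or $g_\infty=g_0$. Thus one nuisance estimator may be inconsistent.

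Any positive multiple of $n^{1/3}\ell^{-3}$ satisfies (C3), whatever the value of $q$. If $q>3$, then $nM_n^{-q}\to0$ for this choice, so with probability tending to one nothing is clipped. Hence *when $q>3$, Theorems 1–3 hold for the unmodified cross-fitted estimator of WGC.*

If the conditions hold only on a subinterval of $\mathscr A$, one may compute all pseudo-outcomes and retain those whose exposure lies in the subinterval. The proofs are unchanged, with $n$, $F_n$ and $F_0$ referring to the retained exposures.

To illustrate (C2), let $(A,W)$ be bivariate normal with correlation $\rho\neq0$, and consider a bounded range of exposures. Suppose that $\mu_0$ is bounded, the errors are normal with constant variance, and both limits are correct. Then $g_0$ is not bounded away from zero. However, $P_a|\xi_\infty|^q$ is finite exactly when $\int g_0^{1-q}\,dQ_0$ is finite, that is, when $\rho^2<1/q$. In this model, some $q>2$ is therefore available whenever the scale in (1) is finite.

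### 3.2 Approximation by a stationary process

Define the standardized error and the time change
$$Z_n(a)=\Big\{\frac n{4\tau_0(a)}\Big\}^{1/3}[\theta_n(a)-\theta_0(a)],\qquad \Lambda_n(u)=n^{1/3}\int_0^u\lambda_0,\qquad \lambda_0=\Big(\frac{\psi_0'^{\,2}}{4\bar\kappa_0}\Big)^{1/3}.$$

A point $a$ is *regular* if $F_0(a)\notin\{t_0,\dots,t_K\}$ and $\psi_0'(F_0(a))>0$. Compact intervals $I_n\subset\mathscr A$ are *regular* if:

- $F_0(I_n)$ is at distance at least $2n^{-1/3}\ell^4$ from every $t_j$;
- the length of $F_0(I_n)$ and the infimum of $\psi_0'$ over $F_0(I_n)$ are bounded away from zero.

The intervals may be fixed. If $K=1$ and $\inf\psi_0'>0$, they may also increase to the interior of $\mathscr A$.

**Theorem 1 (Approximation of the error process).** *Suppose that (C1)–(C3) hold.*

*(a) If $r_n=o_P(n^{-1/3})$ and $\epsilon_n=o_P(1)$, then the values of $Z_n$ at finitely many distinct regular points converge jointly to independent Chernoff variables.*

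*(b) Let $I_n$ be regular and $\epsilon_n=o_P(\ell^{-1/2})$. There are constants $C,c>0$ and, for each $n$, a copy of $Z$ on an extended probability space such that, with probability tending to one,*
$$Z(s_n(a)-\delta_n)-2\delta_n\ \le\ Z_n(a)\ \le\ Z(s_n(a)+\delta_n)+2\delta_n\qquad\text{for all }a\in I_n. \tag{4}$$
*Here $s_n=\Lambda_n\circ F_0$ and*
$$\delta_n=C\left\{n^{1/3}r_n+(\epsilon_n^2\ell)^{1/3}+(n^{-1/3}M_n\ell)^{1/2}+n^{-c}\right\}.$$

Part (a) recovers (1) and its joint version. It needs neither bounds on the propensity nor differentiability of the nuisance functions. In part (b), the horizontal shift accommodates the jumps of the two processes, which are of order one.

### 3.3 Convergence in distribution of the maximal error

**Theorem 2 (Gumbel limit).** *Suppose that (C1)–(C3) hold, that $I_n$ is regular, and that*
$$r_n=o_P(n^{-1/3}\ell^{-2/3}),\qquad \epsilon_n=o_P(\ell^{-3/2}).$$
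*Let $N_n=n^{1/3}\int_{F_0(I_n)}\lambda_0$, and let $x_n$ be the largest solution of $2N_np(x)=1$. Then, for every $y\in\mathbb R$,*
$$P_0\left(2x_n^2\Big\{\sup_{a\in I_n}|Z_n(a)|-x_n\Big\}\le y\right)\longrightarrow\exp(-e^{-y}).$$

By (3), $x_n\sim(\ell/2)^{1/3}$. With $c_n=x_n(2/\ell)^{1/3}$, the theorem therefore says that
$$\log n\left[\Big(\frac n{\log n}\Big)^{1/3}\sup_{a\in I_n}\frac{|\theta_n(a)-\theta_0(a)|}{\{2\tau_0(a)\}^{1/3}}-c_n\right]$$
has a standard Gumbel limit. This is the extension of Durot et al. (2012) that WGC proposed. As in the former paper, the scale is allowed to vary with $a$.

### 3.4 Sharpness of the conditions

**Proposition 1.** *(a) The conclusion of Theorem 2 can fail when $r_n=n^{-1/3}\ell^{-2/3}$ and all its other hypotheses hold.*

*(b) For each $q\in(2,3)$, there is a distribution satisfying (C1)–(C2), with known nuisance functions, under which the unclipped estimator satisfies $x_n^{-1}\sup_{I}|Z_n|\to\infty$ in probability on a fixed regular interval $I$.*

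In particular, the condition $r_n=o_P(n^{-1/3})$, which suffices for (1), does not suffice for the uniform limit.

## 4 Construction of confidence bands

A Wald-type band based on Theorem 2 would need an estimator of $\psi_0'$ with uniform relative error $o_P(1/\ell)$. It would also be confined to regular intervals, which are unknown. We avoid both difficulties through the elementary identity
$$\min_{k>0}\left\{\frac{sk}n+\Big(\frac{16x^3\kappa}{27k}\Big)^{1/2}\right\}=x\Big(\frac{4s\kappa}n\Big)^{1/3},\qquad\text{attained at }k=\frac x3\Big(\frac{4\kappa n^2}{s^2}\Big)^{1/3}. \tag{5}$$
With $s=\psi_0'$, the term $sk/n$ is the rise of $\theta_0$ over $k$ ranks. Shifting the estimator sideways by $k$ ranks supplies this term without estimating it. Intersecting over $k$ then produces the Wald scale.

The band is computed as follows.

1. For each $i$, let $\kappa_{n,i}$ be the average of $\frac12(\hat\xi_{j+1}-\hat\xi_j)^2$ over those $1\le j<n$ with $|j-i|\le n^{2/3}$. This is a local version of the estimator of Rice (1984).

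2. With $G=\lceil n^{1/4}\rceil$ and $i_j=\lceil nj/G\rceil$, put
$$\hat N_n=n^{1/3}\max\left\{\frac1\ell,\ \sum_{j=2}^{G-1}\left[\frac{(\theta_{n,i_j}-\theta_{n,i_{j-1}})^2}{4G\kappa_{n,i_j}}\right]^{1/3}\right\}.$$
Let $\hat x_n$ be the largest solution of $2\hat N_np(x)=-\log(1-\alpha)$, or zero if there is none.

3. For $k$ in the set $\mathcal K_n$ of integers between $n^{2/3}/\ell$ and $n^{2/3}\ell$, put $\Delta_{ik}=\{16\hat x_n^3\kappa_{n,i}/(27k)\}^{1/2}$.

4. With $\max\emptyset=-\infty$ and $\min\emptyset=\infty$, define
$$\begin{aligned}L_n(a)&=\max\{\theta_{n,i}-\Delta_{ik}:\ k\in\mathcal K_n,\ 1\le i\le n-k,\ A_{i+k}\le a\},\\ U_n(a)&=\min\{\theta_{n,i}+\Delta_{ik}:\ k\in\mathcal K_n,\ k<i\le n,\ A_{i-k}\ge a\}.\end{aligned}$$

The derivative enters only through the single number $\hat N_n$, for which consistency at any rate is enough. Optimizing over window lengths is an idea of Dümbgen (2003) and Yang and Barber (2019). The new feature is that (5) permits exact calibration.

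**Theorem 3 (Exact simultaneous coverage).** *Suppose that (C1)–(C3) hold, $r_n=o_P(n^{-1/3}\ell^{-1})$ and $\epsilon_n=o_P(\ell^{-3/2})$. Then, for $\alpha\in(0,1)$,*
$$P_0\big(L_n(a)\le\theta_0(a)\le U_n(a)\text{ for all }a\in\mathscr A\big)\longrightarrow\begin{cases}1-\alpha&\text{if }\int_0^1\lambda_0>0,\\ 1&\text{otherwise.}\end{cases}$$
*Moreover, at each regular point $a$,*
$$\max\{U_n(a)-\theta_0(a),\ \theta_0(a)-L_n(a)\}\le\{1+o_P(1)\}\left\{\frac{2\tau_0(a)\log n}n\right\}^{1/3}.$$

The integral vanishes only when $\theta_0$ is a step function. The points $t_j$ need not be known, and the zero set of $\psi_0'$ is unrestricted. The width bound matches the half-width of the infeasible Wald band that uses the true $\tau_0$.

The band is also invariant to increasing transformations of the exposure whenever the nuisance estimators are.

## 5 Concluding remarks

Uniform inference on a monotone dose-response curve costs only logarithmic factors in the nuisance rates. Relative to WGC, we additionally assume that $\psi_0'$ is piecewise Hölder and that slightly more than two moments exist. We have not treated nuisance estimators fitted without cross-fitting.

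Theorem 3 concerns a fixed $P_0$ and does not assert coverage uniformly over all monotone curves. Extreme value approximations can converge slowly, and we have not studied the band numerically. Calibrating it by simulating the supremum of $Z$, as (4) suggests, may be preferable in moderate samples.

## Supplementary material: technical results

Conditions (C1)–(C3) are in force. The positive constants $C$ and $c$ may change from line to line, but they do not depend on $n$ or on the index of an observation. We abbreviate "with probability tending to one" as w.h.p. A *run* is a set of consecutive indices.

Let $\mathcal G$ be the $\sigma$-field generated by the exposures and fold labels. We work on the $\mathcal G$-measurable event $\sup|F_n-F_0|\le(\ell/n)^{1/2}$, which holds w.h.p. On this event, $|F_0(A_j)-j/n|\le(\ell/n)^{1/2}$ for all $j$.

We use three known facts. In the first two, $X_j$ are independent and centered, $|X_j|\le M$, and $\sum\operatorname{Var}X_j\le\Sigma$.

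**(F1)** *Bernstein's maximal inequality.* For $t>0$,
$$P\Big(\max_k\Big|\sum_{j\le k}X_j\Big|>\sqrt{2\Sigma t}+Mt\Big)\le2e^{-t}.$$

**(F2)** *Sakhanenko (1984), with parameter $1/(2M)$.* The $X_j$ can be coupled with independent centered normal variables $X_j'$ having the same variances, so that for a universal $c>0$,
$$E\exp\Big\{\frac cM\max_k\Big|\sum_{j\le k}(X_j-X_j')\Big|\Big\}\le1+\frac{\sqrt\Sigma}M .$$

**(F3)** *Hooghiemstra and Lopuhaä (1998, Theorem 1.1); see also Durot et al. (2012, Section 4).* Let $\zeta(s)$ be the largest minimizer of $t\mapsto B(s+t)+t^2$. This process is stationary with marginal density $p$. If $T\to\infty$, $x\to\infty$ and $2Tp(x)\to\beta\in(0,\infty)$, then $P(\sup_{[0,T]}|\zeta|\le x)\to e^{-\beta}$.

### Supporting lemmas

Part (a) of the first lemma is related to the sliding-window bounds of Yang and Barber (2019).

**Lemma 1.** *(a) Let $X$ and $H$ be continuous on $[-R,R]$, and let $0<h<R$. Put*
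$$D=\sup\{|(X-H)[t,t']|:\ -R\le t\le0\le t'\le R,\ t'-t\ge h\}.$$
*Then $S_H(-h)-D\le S_X(0)\le S_H(h)+D$.*

*(b) Let $X$ be continuous on a larger interval, with $S_X(-R)<S_X(-R/2)$ and $S_X(R/2)<S_X(R)$. Then restricting $X$ to $[-R,R]$ does not change $S_X$ on $(-R/2,R/2)$.*

*Proof.* By (2),
$$S_X(0)\le\sup_{t<0}\inf_{t'\ge h}X[t,t']\le S_H(h)+D,\qquad S_H(-h)\le\sup_{t<-h}\inf_{t'\ge0}H[t,t']\le S_X(0)+D.$$
For (b), the minorant is locally affine wherever it lies strictly below $X$. It therefore touches $X$ in both $[-R,-R/2]$ and $[R/2,R]$. Between two points of contact, it depends only on the values of $X$ between those points. ∎

**Lemma 2.** *(a) W.h.p., $\sup_{|s|\le n}|Z(s)|\le C\ell^{1/3}$. The values of $Z$ at finitely many points become independent as the distances between the points grow.*

*(b) Let $J_n$ be intervals of length $T_n\asymp n^{1/3}$, and let $x_n>0$ satisfy $2T_np(x_n)\to\beta\in(0,\infty)$. Then, for each $y$,*
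$$P\Big(\sup_{J_n}|Z|\le x_n+\frac y{2x_n^2}+o(\ell^{-2/3})\Big)\to\exp(-\beta e^{-y}).$$

*Proof.* By (2), $S_X(s)>z$ if and only if the largest minimizer of $X(t)-zt$ is less than $s$. Hence, for all $s$ and $x$,
$$Z(s)>x\iff\zeta(s+x)<-x. \tag{6}$$
The variable $\zeta(s)$ agrees with the minimizer over $|t|\le R$, except on an event whose probability vanishes as $R\to\infty$, uniformly in $s$. Independence of Brownian increments then gives the independence claim. For $s\in[j,j+1]$, monotonicity gives $Z(j)-1\le Z(s)\le Z(j+1)+1$. The bound on the supremum follows from (3) and a union bound over the integers.

For (b), take $x>1$. Let $J^+$ and $J^-$ be $J_n$ lengthened and shortened by $x+1$ at each end. By (6),
$$\Big\{\sup_{J^+}|\zeta|\le x-x^{-3}\Big\}\subset\Big\{\sup_{J_n}|Z|\le x\Big\}\subset\Big\{\sup_{J^-}|\zeta|\le x+x^{-3}\Big\}.$$
By (3), $x_n\sim(\ell/2)^{1/3}$ and $p(x_n+\{y+o(1)\}/(2x_n^2))/p(x_n)\to e^{-y}$. Now apply (F3). ∎

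We next separate the nuisance errors from the noise. For $i$ in fold $v$, define
$$e_i=[\xi_\infty(O_i)]_n-P_{A_i}[\xi_\infty]_n,\qquad d_i=[\xi_{n,v}(O_i)]_n-P_{A_i}[\xi_{n,v}]_n-e_i,$$
and let $b_i=\hat\xi_i-\theta_0(A_i)-e_i-d_i$.

**Lemma 3.** *Given $\mathcal G$, the $e_i$ are independent and centered, with $|e_i|\le2M_n$ and variances $\varsigma_i^2=\kappa_0(A_i)+O(n^{-c})$. W.h.p., $\max_i|b_i|\le r_n+n^{-1/3-c}$ and, for all runs $J$,*
$$\Big|\sum_Je_i\Big|\le C\big(\sqrt{|J|\ell}+M_n\ell\big),\qquad \Big|\sum_Jd_i\Big|\le C\big(\epsilon_n\sqrt{|J|\ell}+M_n\ell\big),\qquad \sum_Jd_i^2\le C\big(\epsilon_n^2|J|+M_n^2\ell\big).$$

*Proof.* By (C2) and (C3), clipping changes conditional means by at most $K_0M_n^{1-q}\le n^{-1/3-c}$. It changes conditional standard deviations by at most $(K_0M_n^{2-q})^{1/2}\le n^{-c}$.

Before relabeling, condition on $O_i$ and on the training set of its fold. The other $W_j$ in that fold are then independent with law $Q_0$. By Hoeffding's inequality and a union bound over $i$, the average in $\hat\xi_i$ is w.h.p. within $C(\ell/n)^{1/2}$ of $\int\mu_{n,v}(A_i,\cdot)\,dQ_0$. Since clipping is 1-Lipschitz, the bound on $b_i$ follows.

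Now condition on $\mathcal G$ and on the training set of fold $v$. The $d_i$ in that fold are independent, centered and bounded by $4M_n$. Their variances are at most $\epsilon_{n,v}^2:=\sup_aP_a(\xi_{n,v}-\xi_\infty)^2\le\epsilon_n^2$, and $\operatorname{Var}(d_i^2)\le16M_n^2\epsilon_{n,v}^2$. Apply (F1) with $t=3\ell$ to the $d_i$ and to their centered squares. A union bound over runs and a sum over folds give the last two inequalities. The first is obtained in the same way, conditioning on $\mathcal G$ alone. ∎

Let $(\tilde\theta_i)$ be the isotonic regression of $(\theta_0(A_i)+e_i+d_i)$. Let $E_{ik}$ be the largest absolute average of $e_j+d_j$ over runs that contain $i$ and have length greater than $k$. The max-min formula and the monotonicity of $\theta_0$ give
$$|\theta_{n,i}-\tilde\theta_i|\le\max_j|b_j|,\qquad \theta_0(A_{i-k})-E_{ik}\le\tilde\theta_i\le\theta_0(A_{i+k})+E_{ik}, \tag{7}$$
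where each of the last two inequalities holds whenever its index exists.

By (C2), $\epsilon_n\le C$ w.h.p. Lemma 3 therefore gives, w.h.p.,
$$E_{ik}\le C(\ell/k)^{1/2}\qquad\text{for all }i\text{ and all }k\ge n^{2/3}/\ell. \tag{8}$$
Taking $k=\lceil n^{2/3}\rceil$, we obtain, w.h.p.,
$$|\tilde\theta_i-\psi_0(i/n)|\le Cn^{-1/3}\ell^{1/2}\qquad\text{whenever }\min_j|i/n-t_j|\ge n^{-1/3}\ell. \tag{9}$$

Call $i$ *interior* if $\min_j|i/n-t_j|\ge n^{-1/3}\ell^4$. Call it *steep* if, in addition, $\psi_0'(i/n)\ge\ell^{-2}$. For steep $i$, put
$$\sigma_i=\Big\{\frac{4\psi_0'(i/n)\bar\kappa_0(i/n)}n\Big\}^{1/3},\qquad \tilde Z_i=\frac{\tilde\theta_i-\psi_0(i/n)}{\sigma_i}.$$
Finally, let $\eta_n=n^{-1/3}M_n\ell+n^{-c}$ for a sufficiently small $c$. By (C3), $\eta_n=O(\ell^{-2})$.

**Lemma 4.** *There is a copy of $Z$ such that, w.h.p., for all steep $i$ and all $h\in(0,1]$,*
$$Z(\Lambda_n(i/n)-h)-h-D_i(h)\ \le\ \tilde Z_i\ \le\ Z(\Lambda_n(i/n)+h)+h+D_i(h),$$
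*where $0\le D_i(h)\le C\{\epsilon_n(\ell/h)^{1/2}+\eta_n/h\}$. If $\epsilon_n=o_P(1)$, then also $D_i(h)=o_P(1)$ for fixed $h$ and any single $\mathcal G$-measurable steep index $i$.*

*Proof.* **Coupling.** Let
$$\omega_j=\{\Lambda_n(j/n)-\Lambda_n((j-1)/n)\}^{1/2}/\varsigma_j\le Cn^{-1/3}.$$
Apply (F2), given $\mathcal G$, to the variables $\omega_je_j$. The coupling can be chosen measurably in the exposures by Corollary 5.22 of Villani (2009).

The variances of the resulting normal variables are the increments of $\Lambda_n$, which do not depend on $\mathcal G$. These variables can thus be realized as increments of a two-sided Brownian motion $B$. Markov's inequality gives, w.h.p.,
$$\max_k\Big|\sum_{j\le k}\omega_je_j-B(\Lambda_n(k/n))\Big|\le C\eta_n. \tag{10}$$
We construct $Z$ from this $B$.

**Rescaling.** Fix a steep $i$, and put
$$u=i/n,\qquad \nu=n^{1/3}\lambda_0(u),\qquad \omega=\Big\{\frac{\nu}{n\bar\kappa_0(u)}\Big\}^{1/2},\qquad \rho_n=n^{-1/3}\ell^3,\qquad R=\nu\rho_n.$$
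Direct calculation gives
$$\psi_0'(u)=\nu\sigma_i,\qquad n\omega/\nu=2/\sigma_i,\qquad \omega\le Cn^{-1/3},\qquad c\ell^{5/3}\le R\le C\ell^3.$$
Define
$$X(s)=n\omega\int_u^{u+s/\nu}\Big(\{\theta_0(A_{\lceil nt\rceil})-\psi_0(u)\}+e_{\lceil nt\rceil}+d_{\lceil nt\rceil}\Big)dt=:X^\theta(s)+X^e(s)+X^d(s)$$
and $H(s)=B(\Lambda_n(u)+s)-B(\Lambda_n(u))+s^2$. On their full domains,
$$S_X(s)=\frac2{\sigma_i}\big\{\tilde\theta_{\lceil n(u+s/\nu)\rceil}-\psi_0(u)\big\},\qquad S_H(s)=2\{s+Z(\Lambda_n(u)+s)\}.$$
In particular, $S_X(0)=2\tilde Z_i$. The bounds in the next two steps hold w.h.p., simultaneously for all steep $i$ and all $|s|\le R$.

**Localization.** By (9), (C1) and the bound $\sigma_i\ge cn^{-1/3}\ell^{-2/3}$, we have $|S_X(s)-2s|\le C\ell^{7/6}$. By Lemma 2(a), $|S_H(s)-2s|\le C\ell^{1/3}$. Both bounds are $o(R)$. By Lemma 1(b), we may restrict $X$ and $H$ to $[-R,R]$ without changing their minorant slopes on $[-1,1]$.

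**Comparison.** Condition (C1) gives
$$|X^\theta(s)-s^2|\le Cn\omega\rho_n\{\rho_n^{1+\gamma}+(\ell/n)^{1/2}\}\le n^{-c}.$$

With $k=\lfloor n(u+s/\nu)\rfloor$, the term $X^e(s)$ is within $2\omega M_n$ of $\omega(\sum_{j\le k}e_j-\sum_{j\le i}e_j)$. Since $i$ is steep, $\lambda_0$ and $\bar\kappa_0$ vary only by factors $1+O(n^{-c})$ on $[u-2\rho_n,u+2\rho_n]$. For the indices concerned, it follows that
$$\omega_j=\omega\{1+O(n^{-c})\},\qquad |\Lambda_n(k/n)-\Lambda_n(u)-s|\le n^{-c}.$$

By (F1) and a union bound over $i$, replacing $\omega$ by $\omega_j$ changes the partial sums by at most $Cn^{-c}\omega\{(n\rho_n\ell)^{1/2}+M_n\ell\}$. This is at most $n^{-c}$ for a smaller $c$. Also, all increments of $B$ over subintervals of $[-n,n]$ of length at most $n^{-c}$ are w.h.p. bounded by $C(n^{-c}\ell)^{1/2}$. Together with (10), these bounds give
$$\sup_{|s|\le R}|X^\theta(s)+X^e(s)-H(s)|\le C\eta_n. \tag{11}$$

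An interval $[t,t']$ contains at most $n(t'-t)/\nu$ complete terms of $X^d$, and at most two partial terms. Since $n\omega^2/\nu=1/\bar\kappa_0(u)$, Lemma 3 gives
$$|X^d(t')-X^d(t)|\le C\big\{\epsilon_n\sqrt{(t'-t)\ell}+\eta_n\big\}.$$
The first claim now follows from Lemma 1(a), with $D_i(h)=D/2$.

**A single index.** Condition on $\mathcal G$ and the training set of fold $v$. For $z\ge h$, Doob's inequality shows that this fold's contribution to $\sup_{|s|\le z}|X^d(s)|$ has mean at most $C\epsilon_{n,v}\sqrt z$. Moreover,
$$\sup_{t\le0\le t',\ t'-t\ge h}|X^d[t,t']|\le\sum_{j\ge0}\frac2{2^jh}\sup_{|s|\le2^{j+1}h}|X^d(s)|.$$
By Markov's inequality, applied fold by fold, the left side is $O_P(\epsilon_nh^{-1/2})$. Combined with (11), this proves the second claim. ∎

### Proof of Theorem 1

Let $i=nF_n(a)$, where $a$ is a regular point or ranges over $I_n$. W.h.p., all these indices are steep and $|i/n-F_0(a)|\le(\ell/n)^{1/2}$. By (9), $|\tilde Z_i|\le C\ell^{1/2}$. Hence (7), Lemma 3 and (C1) give, uniformly in $a$,
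$$|Z_n(a)-\tilde Z_i|\le Cn^{1/3}r_n+n^{-c},\qquad |\Lambda_n(i/n)-s_n(a)|\le n^{-c}.$$
Since $s+Z(s)$ is non-decreasing, Lemma 4 yields, for any $h'\ge h+n^{-c}$,
$$Z_n(a)\le Z(s_n(a)+h')+h'+D_i(h)+Cn^{1/3}r_n+2n^{-c},$$
together with the mirror-image lower bound.

For (b), take $h=(\epsilon_n^2\ell)^{1/3}+\eta_n^{1/2}$. Then w.h.p. $h\le1$ and $D_i(h)\le Ch$. Setting $h'=\delta_n$ gives (4).

For (a), fix $h\in(0,1]$ and take $h'=2h$. The points $s_n(a)$ belonging to distinct regular points are at distances of order $n^{1/3}$. By Lemma 2(a), the vectors of upper and lower bounds converge to independent Chernoff variables shifted by $2h$ and $-2h$, respectively. Let $h\downarrow0$. ∎

### Proof of Theorem 2

The hypotheses give $\delta_n=o_P(\ell^{-2/3})$. Choose a deterministic $\bar\delta_n=o(\ell^{-2/3})$ such that $\delta_n\le\bar\delta_n$ w.h.p.

The set $s_n(I_n)$ is an interval of length $N_n\asymp n^{1/3}$. Let $J_n^+$ and $J_n^-$ be this interval lengthened and shortened by one at each end. By (4), w.h.p.,
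$$\sup_{J_n^-}|Z|-2\bar\delta_n\le\sup_{I_n}|Z_n|\le\sup_{J_n^+}|Z|+2\bar\delta_n .$$
Apply Lemma 2(b) with $\beta=1$. ∎

### Proof of Proposition 1

Let $A$ be uniform on $[0,1]$, let $W$ be constant, and let $Y=A+\varepsilon$ with $\varepsilon$ independent of $A$. Take $I=[1/4,3/4]$.

**(a)** Let $\varepsilon$ be standard normal, so that $\tau_0=1$. Take $\mu_{n,v}(a,w)=a+z_n$ and $g_{n,v}=1/(1-z_n)$, where $z_n^2=n^{-1/3}\ell^{-2/3}$. The pseudo-outcome is $A+(1-z_n)\varepsilon+z_n^2$. Thus $r_n=z_n^2$, $\epsilon_n=O(z_n)$, and w.h.p. nothing is clipped.

Consequently $\theta_n-z_n^2$ is w.h.p. the estimator based on $\mu_0$ and $g_{n,v}$, whose remainder is zero. Applying (4) to that estimator gives
$$\sup_I|Z_n|\ge\sup_{J_n^-}Z+4^{-1/3}\ell^{-2/3}-o_P(\ell^{-2/3}).$$
By time reversal of $B$, the suprema of $Z$ and $-Z$ over an interval have the same law. Hence $P(\sup Z>x)\ge\frac12P(\sup|Z|>x)$. Since $2x_n^2\sim2^{1/3}\ell^{2/3}$, Lemma 2(b) gives
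$$\liminf_nP_0\Big(2x_n^2\big\{\sup_I|Z_n|-x_n\big\}>y\Big)\ge\tfrac12\big\{1-\exp(-e^{2^{-1/3}-y})\big\}.$$
For large $y$ this exceeds $1-\exp(-e^{-y})$, because $2^{-1/3}>\log2$.

**(b)** Let $\varepsilon$ be symmetric with $P(|\varepsilon|>t)=t^{-q'}$ for $t\ge1$, where $q<q'<3$. With known nuisance functions, the pseudo-outcome is $Y$. Fix $\beta\in(1/3,1/q')$. W.h.p., there is a first index $i$ with $A_i\in I$ and $\varepsilon_i>n^\beta$.

Given $\mathcal G$, this index is a stopping time. The Hájek–Rényi inequality then shows that w.h.p. $\sum_{j=1}^k\varepsilon_{i+j}\ge-\ell\sqrt k$ for all $k\le n-i$. Also, $A_{i+j}-A_i\ge j/n-2(\ell/n)^{1/2}$. Thus, for $0\le k\le n-i$,
$$\sum_{j=0}^k(Y_{i+j}-A_i-n^{-1/3}\ell)\ge n^\beta+\frac{k^2}{2n}-\ell\sqrt k-2(k+1)n^{-1/3}\ell\ge n^\beta-Cn^{1/3}\ell^2>0.$$
By the max-min formula, $\theta_n(A_i)-\theta_0(A_i)\ge n^{-1/3}\ell$. So $\sup_I|Z_n|\ge c\ell$ w.h.p., whereas $x_n\asymp\ell^{1/3}$. ∎

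### Proof of Theorem 3

**Step 1: the variance estimator.** For a vector $z$, let $\|z\|_i^2$ be the average of $\frac12(z_{j+1}-z_j)^2$ over the window defining $\kappa_{n,i}$. Then $\|\cdot\|_i$ is a seminorm and $\kappa_{n,i}=\|\hat\xi\|_i^2$.

The vector $(\theta_0(A_j))$ is bounded and monotone, so its seminorm is $O(n^{-1/3})$. Lemma 3 and (C3) give, w.h.p.,
$$\max_i(\|b\|_i+\|d\|_i)\le C(r_n+\epsilon_n+\ell^{-5/2})=o_P(1/\ell).$$

Given $\mathcal G$, the variable $(e_{j+1}-e_j)^2$ is bounded by $16M_n^2$, has mean $\varsigma_j^2+\varsigma_{j+1}^2$, and has variance at most $CM_n^2$. Apply (F1) separately to even and odd $j$. W.h.p., every $\|e\|_i^2$ is then within $C\ell^{-5/2}$ of a weighted average of the $\varsigma_j^2$ in its window.

It follows that w.h.p. $c\le\kappa_{n,i}\le C$ for all $i$. It also follows that $\kappa_{n,i}=\bar\kappa_0(i/n)\{1+o_P(1/\ell)\}$ uniformly over interior $i$.

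**Step 2: the critical value.** For all but a bounded number of $j$, the indices $i_{j-1}$ and $i_j$ are interior and lie in the same piece. For these $j$, (7) and (9) give, uniformly,
$$G(\theta_{n,i_j}-\theta_{n,i_{j-1}})=\psi_0'(j/G)+o_P(1).$$
The corresponding summand in $\hat N_n$ is therefore $\{\lambda_0(j/G)+o_P(1)\}/G$. Each remaining summand is $O_P(G^{-1/3})$, since $\theta_n$ is monotone and (9) applies at $i_1$ and $i_{G-1}$. The sum thus converges in probability to $\int_0^1\lambda_0$.

By (3) and the floor $1/\ell$ in $\hat N_n$, we have $\hat x_n^3/\ell\to1/2$ in probability in all cases. Hence, w.h.p.,
$$\Delta_{ik}\ge c(\ell/k)^{1/2}\ge cn^{-1/3}\qquad\text{for all }i\text{ and all }k\in\mathcal K_n. \tag{12}$$
If $\int\lambda_0>0$, let $x_n$ now denote the largest solution of $2\Lambda_n(1)p(x)=\beta$, where $\beta=-\log(1-\alpha)$. Since $\hat N_n/\Lambda_n(1)\to1$ in probability, (3) gives $\hat x_n/x_n=1+o_P(1/\ell)$.

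**Step 3: the coverage event.** Because $\theta_0$ is monotone, the band covers it on $\mathscr A$ if and only if
$$\theta_0(A_{i-k})-\Delta_{ik}\le\theta_{n,i}\le\theta_0(A_{i+k})+\Delta_{ik} \tag{13}$$
for all $i$ and all $k\in\mathcal K_n$. Each inequality is imposed only when its index exists. Say that $i$ *fails* if (13) is violated for some $k$.

By (7), Lemma 3 and (12),
$$\max_i|\theta_{n,i}-\tilde\theta_i|=o_P(1/\ell)\min_{i,k}\Delta_{ik}. \tag{14}$$

**Step 4: w.h.p., only steep indices can fail.** Suppose first that $i$ is interior but not steep. Apply (7) and (8) with window length $\lceil n^{2/3}\ell^{3/2}\rceil$. On this window $\psi_0'\le2\ell^{-2}$, so
$$|\tilde\theta_i-\theta_0(A_i)|\le Cn^{-1/3}\ell^{-1/4}.$$
By (12) and (14), w.h.p. no such index fails.

For indices that are not interior, (7), (12) and (14) show that it suffices to prove $\max E_{ik}(k/\ell)^{1/2}=o_P(1)$, where the maximum is over these $i$ and $k\in\mathcal K_n$. By Lemma 3, the $d_j$ contribute at most $C(\epsilon_n+\ell^{-2})$. Averages of the $e_j$ over runs longer than $n^{2/3}\ell^2$ contribute at most $C\ell^{-1/2}$.

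The remaining runs lie within $2n^{2/3}\ell^4$ of some $nt_j$. Consider the $O(\log\ell)$ lengths $m=2^r\lfloor n^{2/3}/\ell\rfloor\le n^{2/3}\ell^2$, $r\ge0$. For each $m$, there are $O(\ell^5)$ fixed runs of length at most $4m$ such that every remaining run with length in $[m,2m)$ lies in one of them.

Apply (F1) with $t=\ell^{1/2}$ to each fixed run. Outside an event of probability $O(\ell^6e^{-\sqrt\ell})$, all their partial sums are at most $Cm^{1/2}\ell^{1/4}$ in absolute value. The remaining runs therefore contribute at most $C\ell^{-1/4}$, as required.

If $\int\lambda_0=0$, there are no steep indices, and coverage tends to one. Assume from now on that $\int\lambda_0>0$.

**Step 5: steep indices.** Uniformly over steep $i$ and $k\in\mathcal K_n$,
$$\theta_0(A_{i\pm k})=\psi_0(i/n)\pm\psi_0'(i/n)k/n+O(n^{-1/3-c}).$$
Put
$$f_i=\frac1{\sigma_i}\min_{k\in\mathcal K_n}\left\{\frac{\psi_0'(i/n)k}n+\Big(\frac{16x_n^3\bar\kappa_0(i/n)}{27k}\Big)^{1/2}\right\}.$$
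By Steps 1–3, there is a deterministic $\iota_n=o(1/\ell)$ with the following property w.h.p. A steep index fails if $|\tilde Z_i|>(1+\iota_n)f_i$, and it does not fail if $|\tilde Z_i|\le(1-\iota_n)f_i$.

By (5), $f_i\ge x_n$ for every steep $i$. Where $\psi_0'$ is bounded away from zero, the minimizer in (5) is of order $n^{2/3}\ell^{1/3}$. It then lies within the range of $\mathcal K_n$, so $f_i=x_n\{1+O(n^{-c})\}$ there.

Apply Lemma 4 with a deterministic $h=o(\ell^{-2/3})$ that w.h.p. exceeds $(\epsilon_n^2\ell)^{1/3}+\eta_n^{1/2}$. Then $\max_iD_i(h)\le Ch$ w.h.p., and $x_n\iota_n=o(\ell^{-2/3})$. Outside an event of vanishing probability, the band therefore covers whenever
$$\sup_{[-1,\Lambda_n(1)+1]}|Z|\le x_n-o(\ell^{-2/3}).$$
By Lemma 2(b), the lower limit of the coverage probability is at least $e^{-\beta}=1-\alpha$.

For the reverse inequality, fix $\varepsilon\in(0,1)$. Choose finitely many disjoint compact intervals inside the pieces, on which $\psi_0'>0$, that carry all but at most a fraction $\varepsilon$ of $\int\lambda_0$. Let $\mathcal J_n$ be the union of their images under $\Lambda_n$, each shortened by two at both ends.

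The points $\Lambda_n(i/n)$ have spacing $O(n^{-2/3})$, and $s+Z(s)$ is non-decreasing. Hence, by Lemma 4, coverage implies
$$\sup_{\mathcal J_n}|Z|\le x_n+o(\ell^{-2/3})$$
outside an event of vanishing probability.

The rest of $[0,\Lambda_n(1)]$ can be covered by a fixed number of intervals with lengths $\varepsilon_j\Lambda_n(1)$, where $\varepsilon_j>0$ and $\sum\varepsilon_j\le2\varepsilon$. By Lemma 2(b), $|Z|$ exceeds the same level on one of them with probability at most $2\beta\varepsilon+o(1)$. The coverage probability is thus at most
$$P\Big(\sup_{[0,\Lambda_n(1)]}|Z|\le x_n+o(\ell^{-2/3})\Big)+2\beta\varepsilon+o(1)=1-\alpha+2\beta\varepsilon+o(1).$$
Let $\varepsilon\downarrow0$.

**Step 6: the width.** Fix a regular point $a$. Let $k$ be the integer nearest the minimizer in (5), with $s=\psi_0'(F_0(a))$, $\kappa=\kappa_0(a)$ and $x=x_n$. Put $i=nF_n(a)+k+1$, so that $A_{i-k}>a$.

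W.h.p., $\Lambda_n(i/n)$ is within distance one of a deterministic point. Lemma 4 with $h=1$, the monotonicity of $s+Z(s)$ and stationarity then give $\tilde Z_i=O_P(1)$. By (5) and Steps 1–3,
$$U_n(a)-\theta_0(a)\le\frac{sk}n+\Delta_{ik}+O_P(n^{-1/3})=\{1+o_P(1)\}\,x_n\Big\{\frac{4\tau_0(a)}n\Big\}^{1/3}.$$
Since $x_n^3\sim\ell/2$, this is the stated bound. The choice $i=nF_n(a)-k$ gives the same bound for $\theta_0(a)-L_n(a)$. ∎
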